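# Rank sums and runs: optimal one-shot federated feature screening under label shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated feature screening is often performed in one round, using rank statistics computed inside each client. For the LR-FFS procedure of Qin et al. (2025), the stated sure screening bound has exponent $N^{1-2\kappa-4\xi}$, where $N$ is the sample size, $N^{-\kappa}$ is the signal strength and $R=O(N^\xi)$ is the number of classes. We raise this exponent to the optimal $N^{1-2\kappa-\xi}$ when all pairs of classes overlap on the clients. For general label shift, we show that the stated theorem is false and determine what is attainable. In our procedure, each client reports one rank sum and one run count per feature and class. If the classes are well connected through the clients and the local class sizes are of order $k$, it retains every feature whose utility exceeds a constant multiple of
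$$\Big(\frac{R\log p}{N}\Big)^{1/2}+\frac1k\Big(\frac{R\log p}{N}\Big)^{1/4},$$
where $p\ge R$ is the number of features. A matching lower bound covers all one-shot procedures with finite messages, however long. Local class sizes of order $\{N/(R\log p)\}^{1/4}$ are thus sufficient, and in general necessary, to reach the pooled-data rate.

## 1 Introduction

Feature screening (Fan and Lv, 2008) discards most features before a classifier is fitted. When the observations belong to separate clients with different class proportions, three difficulties arise.

1. **Many classes.** A class may hold only $N/R$ observations, so the dependence of a guarantee on $R$ matters.
2. **Missing comparisons.** Two classes may never occur on the same client. They can then be compared only through other classes.
3. **Nontransitivity.** Mann–Whitney comparisons are not transitive (Steinhaus and Trybuła, 1959). Class 1 can tie with class 2, and class 2 with class 3, while class 1 beats class 3.

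For pooled data, model-free screening was developed by Cui et al. (2015) and Xie et al. (2020), among others. Li et al. (2020) and Li and Xu (2024) gave distributed procedures for homogeneous clients. The closest work is Qin et al. (2025), whose model and utility we adopt. Their LR-FFS procedure aggregates local one-versus-rest Mann–Whitney statistics. Their main theorem has exponent $N^{1-2\kappa-4\xi}$, and they note the gap to the pooled exponent $N^{1-2\kappa-\xi}$.

In related directions, de la Concha (2026) obtains minimax rates for federated two-sample testing when each site holds both samples. Cormode and Markov (2022) and Gopalan et al. (2025) estimate a single Mann–Whitney probability across parties. The paradoxes that nontransitivity causes for rank tests are described by Brown and Hettmansperger (2002) and Thangavelu and Brunner (2007). To our knowledge, its cost for federated screening has not been quantified.

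This paper makes three contributions. First, we identify the quantity that LR-FFS estimates and prove concentration around it with exponent $N^{1-2\kappa-\xi}$. With three or more classes, this quantity can vanish when the intended utility is positive. Reweighting restores the intended target when all pairs of classes overlap.

Second, we propose *rank-and-run federated feature screening* (RR-FFS), which also handles classes that never meet. Its two statistics are classical: within-block rank sums (Benard and van Elteren, 1953) and runs (Wald and Wolfowitz, 1940). The new ingredient is an inequality that bounds nontransitivity by the expected deficit of runs.

Third, we prove matching lower bounds. For a fixed number of classes and clients of size $n$, the results give the following classification (Corollary 9).

| Arrangement of the classes | Order of the weakest signal that can be screened in one shot |
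|---|---|
| Every two classes share clients | $(\log p/N)^{1/2}$ |
| Connected, but some two never meet | $(\log p/N)^{1/2}+n^{-1}(\log p/N)^{1/4}$ |
| Not connected | $1$ |

Section 2 presents the procedures, Section 3 states the theory, and Section 4 discusses its scope. All proofs are in the appendices.

## 2 Methodology

We fix the model in Section 2.1 and examine LR-FFS in Section 2.2. Sections 2.3 and 2.4 describe the new utility and its estimation.

### 2.1 Background and notations

Let $Y\in\{1,\dots,R\}$ and $\boldsymbol X=(X_1,\dots,X_p)^T$. Let $\mathcal A$ be the set of features on which the law of $Y$ given $\boldsymbol X$ depends. We work in the following setting.

- **S1 (Sampling).** There are $m$ independent clients. Client $l$ holds $n_l\ge2$ IID observations $(\boldsymbol X_i^l,Y_i^l)$, with class probabilities $\pi_r^l\ge0$.
- **S2 (Label shift).** The law of $\boldsymbol X$ given $Y=r$ is common to all clients, and its marginal distribution functions $F_{j,r}$ are continuous.

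The features may be arbitrarily dependent. We call $(n_l,\pi_r^l)$ the *design*, and put
$$N=\sum_ln_l,\qquad N_r=\sum_ln_l\pi_r^l,\qquad \pi_r=\frac{N_r}N,\qquad N_*=\min_rN_r>0,\qquad h_l=\lfloor n_l/2\rfloor .$$
The observed class counts are $n_{lr}$ and $\hat N_r=\sum_ln_{lr}$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

The centered Mann–Whitney effects are $\gamma_{j,rs}=\int F_{j,s}\,dF_{j,r}-1/2=-\gamma_{j,sr}$. The LR-FFS utility and its pairwise version, both from Qin et al. (2025), are
$$\omega_j=\max_r\frac{|\sum_{s}\pi_s\gamma_{j,rs}|}{1-\pi_r},\qquad \Omega_j=\max_{r,s}|\gamma_{j,rs}| .$$
Since $\Omega_j\ge\omega_j$, a signal condition on $\Omega_j$ is weaker than the same condition on $\omega_j$.

### 2.2 The target of LR-FFS

For $r\ne s$, define
$$S^l_{j,rs}=\frac1{n_l-1}\sum_{i:Y_i^l=r}\ \sum_{i':Y^l_{i'}=s}\Big\{I(X^l_{j,i'}<X^l_{j,i})-\frac12\Big\},\qquad T^l_{j,r}=\sum_{s\ne r}S^l_{j,rs}.$$
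Thus $(n_l-1)T^l_{j,r}$ is the centered rank sum of class $r$ on client $l$. The LR-FFS estimator is
$$\bar\omega_j=\max_r\frac{|\sum_l(h_l/n_l)T^l_{j,r}|}{\sum_lh_l\,n_{lr}(n_l-n_{lr})/\{n_l(n_l-1)\}} .$$
Let $\Theta_r=\sum_lh_l\pi_r^l(1-\pi_r^l)$. Qin et al. assume that the factors $\vartheta_r=\Theta_r/\{\pi_r(1-\pi_r)\sum_lh_l\}$ are bounded below. Put $\vartheta=\min_r\vartheta_r$ and
$$\omega_j^\circ=\max_r\ \Theta_r^{-1}\Big|\sum_lh_l\pi_r^l\sum_s\pi_s^l\gamma_{j,rs}\Big| .$$

**Proposition 1.** *If $\vartheta>0$, then for $0<\varepsilon\le1$,*
$$P\Big(\max_j|\bar\omega_j-\omega^\circ_j|\ge\varepsilon\Big)\le2pR\exp(-\vartheta N_*\varepsilon^2/48).$$

We have $\omega_j^\circ=\omega_j$ if $R=2$ or if there is no label shift. Taking $\varepsilon\asymp N^{-\kappa}$ and $N_*\gtrsim N^{1-\xi}$ gives exponent $N^{1-2\kappa-\xi}$ for the unchanged estimator. In general, however, the two targets differ.

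**Proposition 2.** *Consider two clients of equal size, with proportions $(\frac12,\frac13,\frac16)$ and $(\frac16,\frac13,\frac12)$. Then $\vartheta=7/8$, and there are fixed class densities for which $\omega_j>0$ and $\omega^\circ_j=0$.*

Take this to be the only relevant feature, with all others independent of $(X_j,Y)$. The conditions of the sure screening theorem of Qin et al. then hold. Yet by Proposition 1, their threshold $cN^{-\eta}$ with $\eta<1/2$ discards the feature with probability tending to one.

Their proof treats the law of $X_j$ given $Y\ne r$ as common to all clients. They remark that this law depends on the other class proportions, but their theorem does not restrict those proportions accordingly.

### 2.3 RR-FFS utility

Fix $l,j,r$, and let $K=\min(n_{lr},n_l-n_{lr})$. Select the first $K$ observations of class $r$ and the first $K$ observations outside class $r$, in sampling order. Sort these $2K$ observations by $X_j$ and join the two ends to form a circle.

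Let $\rho^l_{j,r}$ be the number of class-$r$ points whose successor is outside class $r$. This is the number of class-$r$ runs. Its conditional mean is $K^2/(2K-1)$ when $X_j$ is independent of $Y$. The *run deficit* is
$$V^l_{j,r}=\frac{K^2}{2K-1}-\rho^l_{j,r},$$
which is zero for $K\le1$. We define the RR-FFS utility by
$$\psi_j=\max_r\frac1{N_r}\max\Big\{\Big|\sum_l\mathbb ET^l_{j,r}\Big|,\ \sum_l\mathbb EV^l_{j,r}\Big\}.$$

Rank sums can cancel across classes and clients, as in Proposition 2. Expected run deficits are nonnegative (Lemma 13), so they cannot cancel.

### 2.4 Federated feature screening

**Algorithm 1 (RR-FFS).**

- **Step 1.** Each client uploads its class counts. For each feature and class, it also uploads the rank sum and the run count.
- **Step 2.** The server computes, with $0/0=0$,
$$\bar\psi_j=\max_r\frac1{\hat N_r}\max\Big\{\Big|\sum_lT^l_{j,r}\Big|,\ \sum_lV^l_{j,r}\Big\}.$$
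- **Step 3.** The server returns $\hat{\mathcal A}=\{j:\bar\psi_j\ge\delta\}$.

A client sends $R(2p+1)$ integers, about twice as many numbers as in LR-FFS. It sorts each feature once and discloses no feature values.

When every pair of classes overlaps, $\omega_j$ itself can be estimated. Put $\hat W_{rs}=\sum_ln_{lr}n_{ls}/(n_l-1)$ for $r\neq s$, and
$$\tilde\omega_j=\max_r|\tilde u_{j,r}|,\qquad \tilde u_{j,r}=\sum_{s\ne r}\frac{\hat N_s}{N-\hat N_r}\cdot\frac{\sum_lS^l_{j,rs}}{\hat W_{rs}} .\tag{1}$$
This takes $\binom R2$ numbers per client and feature, or $R$ numbers if the class counts are exchanged beforehand.

## 3 Theoretical Properties

The relevant properties of the design are described by
$$W_{rs}=\sum_ln_l\pi_r^l\pi_s^l,\qquad Q_{rs}=\frac{W_{rs}}{N_r},\qquad a_{lr}=n_l\pi_r^l(1-\pi_r^l).$$
The *class graph* joins $r$ and $s$ when $W_{rs}>0$, and $Q$ is the transition matrix of a random walk on it. The number $a_{lr}$ is the effective size of class $r$ on client $l$. Write $\operatorname{osc}(x)=\max_{r,s}|x_r-x_s|$. Our conditions involve two numbers $\tau\ge1$ and $k>0$.

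- **(D1)** $\operatorname{osc}(x)\le\tau\|x-Qx\|_\infty$ for all $x\in\mathbb R^R$.
- **(D2)** With $\mathcal L_r=\{l:a_{lr}\ge k,\ n_l\ge4\}$, we have $\sum_{l\notin\mathcal L_r}a_{lr}\le N_r/(2\tau)$ for every $r$.

**Remark 3.** If the class graph is connected and all $n_l\ge4$, both conditions hold for some $\tau$ and $k$. Suppose that $(Q^t)_{rs}\ge b\lambda_s$ for all $r,s$ and some probability vector $\lambda$. Then $\operatorname{osc}(Q^tx)\le(1-b)\operatorname{osc}(x)$ and $\|x-Q^tx\|_\infty\le t\|x-Qx\|_\infty$. Hence (D1) holds with $\tau=2t/b$. Without label shift, $\tau=2$ is valid for every $R$.

The new utility can be estimated without any condition on the design.

**Proposition 4.** *For $0<\varepsilon\le1$,*
$$P\Big(\max_j|\bar\psi_j-\psi_j|\ge\varepsilon\Big)\le6pR\exp(-N_*\varepsilon^2/360).$$

The next result shows that $\psi_j$ controls every pairwise effect, including those between classes that never meet.

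**Theorem 5 (Comparison of utilities).** *For every design, $\psi_j\le\max_{r,s}\mathrm{TV}(F_{j,r},F_{j,s})$, where TV is total variation distance. Under (D1) and (D2),*
$$\omega_j\le\Omega_j\le C\tau^2\Big(\psi_j+\frac{\sqrt{\psi_j}}k\Big).$$

**Theorem 6 (Sure screening property for RR-FFS).** *Assume (D1) and (D2).*

*(a) Let $\alpha\in(0,1)$, and suppose $\varepsilon=\{360\log(6pR/\alpha)/N_*\}^{1/2}\le1$. Use the threshold*
$$\delta=44\{\log(6pR/\alpha)/\min\nolimits_r\hat N_r\}^{1/2}.$$
*With probability at least $1-\alpha$, the set $\hat{\mathcal A}$ contains every feature satisfying*
$$\Omega_j\ge C\tau^2\big(\varepsilon+\sqrt\varepsilon/k\big),\tag{2}$$
*contains no feature independent of $Y$, and has at most $\varepsilon^{-1}\sum_j\psi_j$ elements.*

*(b) Suppose that $\min_r\pi_r\gtrsim1/R$, $R=O(N^\xi)$, $\tau=O(1)$, $k\gtrsim N^\zeta$ and $\min_{j\in\mathcal A}\Omega_j\gtrsim N^{-\kappa}$, where $\xi,\zeta,\kappa\ge0$. Put $\kappa'=\max(\kappa,2\kappa-2\zeta)$. There are $c_0,c_1>0$, depending only on the implied constants, such that the threshold $\delta=c_0N^{-\kappa'}$ gives*
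$$P(\mathcal A\subset\hat{\mathcal A})\ge1-6|\mathcal A|R\exp(-c_1N^{1-2\kappa'-\xi}),$$
$$P\big(\hat{\mathcal A}\subset\{j:\psi_j\ge\delta/2\}\big)\ge1-6pR\exp(-c_1N^{1-2\kappa'-\xi}).$$

The threshold in (a) requires no knowledge of $\tau$, $k$ or the signal. In (b), $\kappa'=\kappa$ as soon as $k\gtrsim N^{\kappa/2}$. Screening then works for $\log p=o(N^{1-2\kappa-\xi})$ and $\xi<1-2\kappa$. The range stated by Qin et al. is $\log p=o(N^{1-2\kappa-4\xi})$ and $\xi<(1-2\kappa)/4$.

Under pairwise overlap, the local sizes play no role.

**Theorem 7 (Estimation under pairwise overlap).** *Suppose $W_{rs}\ge bN\pi_r\pi_s$ for all $r\ne s$, where $b>0$. There is $c_b>0$ such that, for $0<\varepsilon\le1$,*
$$P\Big(\max_j|\tilde\omega_j-\omega_j|\ge\varepsilon\Big)\le4pR\,e^{-c_bN_*\varepsilon^2}+2R^2e^{-c_bN_*^2/N}.$$

The first term has exponent $N^{1-2\kappa-\xi}$, and the second involves neither $p$ nor the signal. Outside the exceptional event, thresholding $\tilde\omega_j$ at $\varepsilon$ retains every feature with $\omega_j\ge2\varepsilon$. Utilities that differ by at least $2\varepsilon$ are also ranked correctly.

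We turn to lower bounds. A *local-rank procedure* is any randomized rule based on the labels and the within-client ranks of each feature. In a *finite one-shot procedure*, each client sends one message, computed from its data and private randomness, from a finite set of arbitrary size. The procedures of Section 2 belong to both classes.

Let $\mathcal P(w)$ consist of the laws satisfying S2 in which one feature has $\omega_j\ge w$ and the other features are jointly independent of $(X_j,Y)$. For a procedure and a size limit $d$, put
$$\mathrm{Succ}(w,d)=\inf_{\mathcal P(w)}P\big(\mathcal A\subset\hat{\mathcal A},\ |\hat{\mathcal A}|\le d\big).$$

**Theorem 8 (Lower bounds).** *Fix any design, which the procedure may know.*

*(a) For $w\le1/6$, every procedure, even with pooled data, has $\mathrm{Succ}(w,d)\le\sqrt{d/p}\,\exp(6N_*w^2)$.*

*(b) Suppose a class $r$ has no neighbor in a set $\mathcal V$ of other classes, and let $q=\sum_{s\in\mathcal V}\pi_s>0$. Among the clients that give positive probability to a class outside $\mathcal V$, let $N'$ be the total size and $n$ the largest size. For $w\le q/(280n^2)$, every local-rank or finite one-shot procedure has*
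$$\mathrm{Succ}(w,d)\le\sqrt{d/p}\,\exp\{CN'(nw/q)^4\}.$$

*(c) If the class graph is disconnected, every local-rank or finite one-shot procedure has $\mathrm{Succ}(1/4,d)\le d/p$.*

Let $w^*$ be the infimum of the $w$ for which some finite one-shot procedure has $\mathrm{Succ}(w,\sqrt p)\ge3/4$.

**Corollary 9 (Optimal rates).** *Let $p\ge\max(R,4)$, and let $R\log p/N$ be sufficiently small.*

*(a) Let $R\ge3$, let $n\ge4$ be even, and let $N$ be a multiple of $Rn$. Consider the designs with $N_*\ge N/(2R)$ that satisfy (D1) and (D2) with $\tau=72$ and $k=n/4$. The largest value of $w^*$ over these designs is, up to absolute constants,*
$$\Big(\frac{R\log p}{N}\Big)^{1/2}+\frac1k\Big(\frac{R\log p}{N}\Big)^{1/4}.$$

*(b) Let $R$ be fixed and all $n_l=n\ge4$. Suppose the proportion vectors come from a fixed finite list, each used by at least a fixed fraction of the clients. Then $w^*$ has the order given in the table of Section 1. The constants depend only on the list and the fraction.*

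Thus neither connectivity nor the dependence on $k$ can be removed from Theorem 6.

## 4 Conclusion and Discussions

Adding a run count to each local rank sum gives rate-optimal one-shot screening under label shift. The pooled rate is attained when all classes overlap, or when the classes are well connected and the local class sizes exceed a fourth-root threshold.

The numerical constants and the power of $\tau$ are not claimed to be optimal, and we have not studied the procedure numerically. RR-FFS is a marginal method, so it may retain features that are dependent on $Y$ but lie outside $\mathcal A$. The lower bound for finite messages uses the freedom to transform features monotonically. It does not cover features on a known grid, real-valued messages, or several rounds of communication.

## Appendix A. Proofs of theorems and lemmas

We omit the index $j$. We use $e^z\le1+z+z^2$ for $|z|\le1$, and the bounded differences inequality (McDiarmid, 1989). The latter states that if a function $f$ of independent variables changes by at most $c_i$ with its $i$th argument, then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\exp(\lambda^2\sum_ic_i^2/8)$.

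For $a_{lr}>0$, let $G_{lr}=\sum_{s\ne r}\pi_s^lF_s/(1-\pi_r^l)$. Pairs with $a_{lr}=0$ have $T_r^l=V_r^l=0$.

Let $v_K(F,G)$ be the expected run deficit for independent samples of size $K$ from $F$ and $G$. Given the indicators $I(Y_i^l=r)$, the two samples selected in Section 2.3 are independent samples from $F_r$ and $G_{lr}$. The conditional mean of $V_r^l$ is therefore $v_K(F_r,G_{lr})$.

Deleting a point from the circle lowers the run count by 0 or 1. Hence moving a point changes the count by at most 1, and $|v_{K+1}-v_K|\le2$.

### A.1 Concentration

**Lemma 10.** *Let $U$ be a U-statistic of order two on client $l$, with symmetric kernel $|\varphi|\le3/2$. For $|\lambda|\le1/3$,*
$$\mathbb Ee^{\lambda h_l(U-\mathbb EU)}\le\exp(\lambda^2h_l\mathbb E\varphi^2).$$

**Proof.** As in Hoeffding (1963), $h_lU$ is an average over permutations of sums of $h_l$ independent copies of $\varphi$. Apply Jensen's inequality and $|\lambda(\varphi-\mathbb E\varphi)|\le1$. ∎

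**Proof of Proposition 1.** Fix $r$. Let $\bar u$ and $u^\circ$ be the signed ratios in the definitions of $\bar\omega$ and $\omega^\circ$, and put $t=u^\circ+\varepsilon$.

The numerator of $\bar u$ minus $t$ times its denominator has the form $\sum_lh_lU_l$, with mean $-\varepsilon\Theta_r$. The kernels are bounded by 1 and vanish unless exactly one label is $r$. Lemma 10 with $\lambda=\varepsilon/4$ gives
$$P\Big(\sum_lh_lU_l\ge0\Big)\le\exp(-\lambda\varepsilon\Theta_r+2\lambda^2\Theta_r)=e^{-\varepsilon^2\Theta_r/8}.$$
This event covers both $\bar u\ge t$ and a zero denominator. The lower tail is treated in the same way. Finally, $\Theta_r\ge\vartheta N_*/6$, and a union bound completes the proof. ∎

**Lemma 11.** *If $Z_l$ is $T_r^l$, $V_r^l$ or $n_{lr}$, then for $0<z\le1$,*
$$P\Big(\Big|\sum_l(Z_l-\mathbb EZ_l)\Big|\ge N_rz\Big)\le2e^{-N_rz^2/40}.$$

**Proof.** Since $\sum_la_{lr}\le N_r$, it suffices to prove $\mathbb Ee^{\lambda(Z_l-\mathbb EZ_l)}\le e^{10\lambda^2a_{lr}}$ for $|\lambda|\le1/3$, and then take $\lambda=\pm z/20$.

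The claim is immediate for the binomial count. Also $T_r^l=h_lU$, with a kernel bounded by $3/4$ that is nonzero with probability $2\pi_r^l(1-\pi_r^l)$. Lemma 10 gives the claim in this case.

For $V_r^l$, condition on the indicators $I_i=I(Y_i^l=r)$. Bounded differences give
$$\mathbb E(e^{\lambda V_r^l}\mid I_1,\dots,I_{n_l})\le e^f,\qquad f=\lambda v_K+\lambda^2K/4 .$$
Changing one indicator changes $f$ by at most $3|\lambda|$. The Doob martingale increments of $f$ are thus $(I_i-\pi_r^l)c_i$, with $c_i$ predictable and $|c_i|\le3|\lambda|\le1$. Hence $\mathbb Ee^{f-\mathbb Ef}\le e^{9\lambda^2a_{lr}}$. Since $\mathbb EK\le2a_{lr}$, we have $\mathbb Ef\le\lambda\mathbb EV_r^l+\lambda^2a_{lr}/2$. ∎

**Proof of Proposition 4.** Apply Lemma 11 with $z=\varepsilon/3$. Outside an event of the stated probability, all three deviations are below $N_r\varepsilon/3$ for every $j$ and $r$. In particular,
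$$2/3\le\hat N_r/N_r\le4/3 .\tag{3}$$
Each population ratio in $\psi_j$ lies in $[0,1]$, because $|T_r^l|\le n_{lr}$ and $V_r^l\le n_{lr}$. Its estimation error is therefore less than $(2N_r\varepsilon/3)/\hat N_r\le\varepsilon$. ∎

### A.2 Runs and nontransitivity

Transform the feature by $R^{-1}\sum_rF_r$. This preserves all ranks almost surely. We may therefore assume that each $F_r$ is absolutely continuous on $[0,1]$.

For absolutely continuous functions, define the antisymmetric bilinear form
$$B(f,g)=\frac12\int_0^1(gf'-fg'),\qquad\text{so that}\quad\gamma_{rs}=B(F_r,F_s).$$
Call an absolutely continuous $f$ a *loop* if $f(0)=f(1)$. On loops, $B(f,g)=-\int fg'$, and adding constants does not change $B$. For a loop $f$, put
$$\mathcal E(f)=\int|f||f'|,\qquad\mathcal C(f)=\inf\{\mathcal E(f_1)+\mathcal E(f_2)\},$$
where the infimum is over loops $f_1,f_2$ such that $f-f_1-f_2$ is constant. For distribution functions, $\mathcal C(F-G)=\mathcal C(G-F)\le2$.

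**Lemma 12.** *For loops $f$ and $g$, $|B(f,g)|\le2\mathcal C(f)+2\mathcal C(g)$.*

**Proof.** Let $\Phi(x,y)=\operatorname{sgn}(x)\int_0^y(|x|-|t|)_+\,dt$. This function is continuously differentiable, with
$$\Phi_x=\operatorname{sgn}(y)\min(|x|,|y|),\qquad x-\Phi_y=\operatorname{sgn}(x)\min(|x|,|y|).$$
The derivative of the loop $\Phi(f,g)$ integrates to zero. Hence
$$\Big|\int fg'\Big|=\Big|\int\{f-\Phi_y(f,g)\}g'-\int\Phi_x(f,g)f'\Big|\le\mathcal E(g)+\mathcal E(f).$$
Apply this to the four pairs obtained by decomposing $f$ and $g$. ∎

**Lemma 13.** *Let $F,G$ be absolutely continuous distribution functions on $[0,1]$, and let $\mathcal C=\mathcal C(G-F)$. For $K\ge2$,*
$$v_K(F,G)\ge cK\min(\mathcal C,K^2\mathcal C^2).$$

**Proof.** Let $X'\sim G$, and let $\nu$ be the law of $F(X')$ modulo 1. For arcs of the circle $\mathbb R/\mathbb Z$, put $d_t(u)=\nu(u,u+t]-t$. Then $\int_0^1d_t=0$ and $\int_0^1|d_t|\le2t$. Define
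$$\eta=\frac1{2K},\qquad H(z)=\min(z^2,|z|),\qquad J=\frac1\eta\int_0^\eta\!\!\int_0^1H\Big(\frac{d_t(u)}\eta\Big)du\,dt\le1 .$$

*Step 1: $v_K\ge KJ/(16e^2)$.* Apply $F$ to both samples. A point $u$ of the first sample is uniform. The distance $t$ to the next point of that sample is independent of $u$, with density $(K-1)(1-t)^{K-2}$. The arc between them contains no point of the second sample with probability $(1-t-d_t(u))^K$.

The run count is $K$ minus the number of such empty arcs. With $\phi(t)=(1-t)^K$, it follows that
$$v_K=\int_0^1\phi''(t)\int_0^1\big\{\phi(t+d_t(u))-\phi(t)-\phi'(t)d_t(u)\big\}\,du\,dt,$$
where the inserted linear term integrates to zero.

The expression in braces is nonnegative by convexity. On $[0,1/K]$, we have $\phi''\ge K^2(1-1/K)^{K-1}\ge K^2/e$. Let $t\le\eta$, so that $d=d_t(u)\ge-\eta$. If $|d|\le\eta$, the braces are at least $K^2d^2/(2e)$. If $d>\eta$, convexity in $d$ makes them at least $K^2\eta d/(2e)$. In both cases they are at least $H(d/\eta)/(8e)$. Integrating over $t\le\eta$ proves the claim.

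*Step 2: $\mathcal C\le40J+10\sqrt J/K$.* By the Cauchy–Schwarz inequality,
$$\frac1\eta\int_0^\eta\!\!\int_0^1|d_t(u)|\,du\,dt\le\eta(\sqrt J+J)\le2\eta\sqrt J.\tag{4}$$
Averaging the identity $d_\eta(u)=d_t(u)+d_{\eta-t}(u+t)$ over $t\in[0,\eta]$ gives
$$\int_0^1|d_\eta|\le4\eta\sqrt J .\tag{5}$$
For $0\le t\le\eta$, we also have $\nu(u,u+\eta]\le2\eta+d_\eta(u-t)+d_\eta(u-t+\eta)$. Average over $t$, and use (5) and $2\eta\le1$. This gives $\nu(u,u+\eta]\le2\eta+4\sqrt J$, and so
$$\sup_{u,\ t\le\eta}|d_t(u)|\le2\eta+4\sqrt J .\tag{6}$$

Let $\Gamma(u)=P(F(X')\le u)$ on $[0,1)$, extended by $\Gamma(u+1)=\Gamma(u)+1$. Its increments are the $\nu$-measures of arcs. Define
$$\tilde G(x)=\frac1\eta\int_0^\eta\{\Gamma(F(x)+t)-t\}\,dt,\qquad f_1=\tilde G-F-\tilde G(0),\qquad f_2=G-\tilde G .$$
The function $\tilde G$ is a nondecreasing Lipschitz function of $F$, and $\tilde G(1)=\tilde G(0)+1$. Thus $f_1$ and $f_2$ are loops, and $G-F-f_1-f_2$ is constant.

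We have $f_1(0)=0$ and $f_1'=\eta^{-1}d_\eta(F)F'$. By (5), $\int|f_1'|\le4\sqrt J$. Hence $\|f_1\|_\infty\le2\sqrt J$ and $\mathcal E(f_1)\le8J$.

For $F$-almost every $x$, the value $F(x)$ is a continuity point of $\Gamma$ in $(0,1)$. At such points $G(x)=\Gamma(F(x))$, so
$$f_2(x)=-\frac1\eta\int_0^\eta d_t(F(x))\,dt .$$
Since $f_2$ is a loop, $\int|f_2|f_2'=0$. That is, $\int|f_2|G'=\int|f_2|\tilde G'$. Using $|f_2'|\le G'+\tilde G'$, then (4) and (6),
$$\mathcal E(f_2)\le2\int|f_2|(F'+f_1')\le4\eta\sqrt J+8\sqrt J\,(2\eta+4\sqrt J)=20\eta\sqrt J+32J .$$
This proves Step 2. It implies $J\ge c\min(\mathcal C,K^2\mathcal C^2)$, and Step 1 completes the proof. ∎

**Lemma 14.** *Let $\mathcal C_{lr}=\mathcal C(F_r-G_{lr})$. Always $\mathbb EV_r^l\ge0$. If $n_l\ge4$, then*
$$\mathbb EV_r^l\ge c\,a_{lr}\min(\mathcal C_{lr},a_{lr}^2\mathcal C_{lr}^2).$$

**Proof.** Nonnegativity follows from Lemma 13. Split the sample into $h_l\ge2$ disjoint pairs, and let $Z$ count the pairs with exactly one label $r$. Then $K\ge Z$. The variable $Z$ is binomial, with success probability at most $1/2$ and mean $\mu\in[a_{lr}/2,a_{lr}]$.

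If $\mu\ge8$, Chebyshev's inequality gives $P(K\ge\mu/2)\ge1/2$, and Lemma 13 yields the claim.

If $\mu<8$, then $a_{lr}<16$ and $P(K\ge2)\ge P(Z=2)\ge\mu^2e^{-2\mu}/4$. For $K\ge2$, Lemma 13 and $\mathcal C_{lr}\le2$ give $v_K\ge c\,\mathcal C_{lr}^2$. Thus $\mathbb EV_r^l\ge c'a_{lr}^2\mathcal C_{lr}^2\ge c'a_{lr}^3\mathcal C_{lr}^2/16$. ∎

### A.3 Screening properties

**Proof of Theorem 5.** A maximal coupling of the second sample with a sample from $F$ gives $v_K(F,G)\le K\,\mathrm{TV}(F,G)$. Also $K\le n_{lr}$ and $|\gamma_{rs}|\le\mathrm{TV}(F_r,F_s)$. Moreover,
$$\beta_r:=N_r^{-1}\sum_l\mathbb ET_r^l=\sum_sQ_{rs}\gamma_{rs}.$$
These facts prove the first assertion.

For $x\in\mathbb R^R$, define
$$\nabla_{lr}x=x_r-\sum_{s\ne r}\frac{\pi_s^lx_s}{1-\pi_r^l},\qquad\|x\|_*=\max_r\sum_{l\in\mathcal L_r}\frac{a_{lr}}{N_r}|\nabla_{lr}x| .$$
Then $(x-Qx)_r=\sum_l(a_{lr}/N_r)\nabla_{lr}x$ and $|\nabla_{lr}x|\le\operatorname{osc}(x)$. Condition (D2) gives $\|x-Qx\|_\infty\le\|x\|_*+\operatorname{osc}(x)/(2\tau)$. Combining this with (D1),
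$$\operatorname{osc}(x)\le2\tau\|x\|_*,\qquad\|x-Qx\|_\infty\le2\|x\|_* .\tag{7}$$

Let $M=\max_r\sum_{l\in\mathcal L_r}(a_{lr}/N_r)\,\mathcal C_{lr}$. The weights in each sum total at most 1. For a loop $g$, take $x_t=B(F_t,g)$. Lemma 12 gives $\|x\|_*\le2M+2\mathcal C(g)$, so (7) yields
$$|B(F_s-F_r,g)|\le4\tau\{M+\mathcal C(g)\}\qquad\text{for all }r,s.\tag{8}$$

Now fix $r,s$ and take $y_t=B(F_t,F_s-F_r)=\gamma_{ts}-\gamma_{tr}$. By (8) with $g=F_t-G_{lt}$, we have $|\nabla_{lt}y|\le4\tau(M+\mathcal C_{lt})$. Hence $\|y\|_*\le8\tau M$, and $\|y-Qy\|_\infty\le16\tau M$ by (7).

The vector $z_t=\gamma_{ts}$ satisfies $(z-Qz)_r=\beta_r+(y-Qy)_r$. Since $r$ is arbitrary, $\|z-Qz\|_\infty\le\psi+16\tau M$. As $z_s=0$ and $s$ is arbitrary, (D1) gives
$$\Omega\le\tau\psi+16\tau^2M.$$

It remains to bound $M$. For $l\in\mathcal L_r$, put $e_{lr}=\mathbb EV_r^l/a_{lr}$. Lemma 14 gives $\mathcal C_{lr}\le C(e_{lr}+\sqrt{e_{lr}}/k)$. All expected deficits are nonnegative, so $\sum_{l\in\mathcal L_r}(a_{lr}/N_r)e_{lr}\le\psi$. The Cauchy–Schwarz inequality now gives $M\le C(\psi+\sqrt\psi/k)$. ∎

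**Proof of Theorem 6.** (a) The event used for Proposition 4 has probability at least $1-\alpha$. On it, (3) implies $2\varepsilon\le\delta\le3\varepsilon$. Hence
$$\{j:\psi_j\ge4\varepsilon\}\subset\hat{\mathcal A}\subset\{j:\psi_j\ge\varepsilon\}.$$
By Theorem 5, (2) with a large enough $C$ implies $\psi_j\ge4\varepsilon$, and independence of $X_j$ and $Y$ implies $\psi_j=0$. The second inclusion also gives the size bound.

(b) Theorem 5 gives $\psi_j\gtrsim\min(N^{-\kappa},k^2N^{-2\kappa})\gtrsim N^{-\kappa'}$ on $\mathcal A$. Choose $c_0\le1$ so that $\psi_j\ge2\delta$ there. Apply Proposition 4 with $\varepsilon=\delta/2$, first to the features in $\mathcal A$ and then to all features. ∎

**Proof of Theorem 7.** Write $\hat W_{rs}=\sum_lh_lU_l$, with kernels in $[0,3/2]$ and total mean $W_{rs}$. Lemma 10 with $\lambda=-1/6$ gives $P(\hat W_{rs}\le W_{rs}/2)\le e^{-W_{rs}/24}$.

Let $\mathcal G$ be the event that $\hat W_{rs}\ge W_{rs}/2$ and $|\hat N_r-N_r|\le N_r/2$ for all $r\ne s$. Together with Lemma 11, we obtain $P(\mathcal G^c)\le2R^2e^{-c_bN_*^2/N}$.

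Condition on labels in $\mathcal G$, and put $N_r^-=\min(N_r,N-N_r)\ge N_*$. The coefficient of each $S_{rs}^l$ in (1) is at most $\Lambda=12/(bN_r^-)$. Changing a class-$r$ value on client $l$ changes $\tilde u_r$ by at most $\Lambda(n_l-n_{lr})/(n_l-1)$. For any other value on that client, the bound is $\Lambda n_{lr}/(n_l-1)$. The squares of these bounds sum to at most
$$2\Lambda^2\sum_l\min(n_{lr},n_l-n_{lr})\le3\Lambda^2N_r^-\le432/(b^2N_*).$$
Thus $\tilde u_r$ deviates from its conditional mean by $\varepsilon/2$ or more with probability at most $2e^{-c_bN_*\varepsilon^2}$.

Let $u_r=\sum_s\pi_s\gamma_{rs}/(1-\pi_r)$. The conditional mean minus $u_r$ equals
$$\frac1{N-\hat N_r}\sum_{l,i}I(Y_i^l\ne r)(\gamma_{r,Y_i^l}-u_r).$$
The summands are independent and bounded by 1. Their total mean is zero, and their second moments sum to at most $N-N_r$. By the exponential Markov inequality, the sum has absolute value at least $\varepsilon(N-N_r)/4$ with probability at most $2e^{-(N-N_r)\varepsilon^2/64}$. On $\mathcal G$, the denominator is at least $(N-N_r)/2$. A union bound over $j$ and $r$ completes the proof. ∎

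## Appendix B. Proofs of the counterexample and the lower bounds

With $x=2u-1$, define three densities on $u\in[0,1]$:
$$f_0=1,\qquad f_+=1+\frac{3x^2-1}4,\qquad f_-=1-\frac{5x^3-3x}4 .$$
All take values in $[1/2,3/2]$ and have mean $1/2$. Their distribution functions therefore satisfy $B(F_\pm,F_0)=0$. Since $F_-(u)-u=-(5x^4-6x^2+1)/32$,
$$B(F_+,F_-)=\int_0^1\{F_-(u)-u\}\{f_+(u)-1\}\,du=\frac1{280}.\tag{9}$$

**Proof of Proposition 2.** Take three disjoint unit intervals. Every class gives them masses proportional to $\sqrt3,\sqrt3,2$. On the three intervals, let classes $(1,2,3)$ have translated conditional densities $(f_+,f_-,f_0)$, $(f_0,f_+,f_-)$ and $(f_-,f_0,f_+)$, respectively.

Comparisons across intervals cancel. By (9),
$$\gamma_{12}=\gamma_{23}=3g,\qquad\gamma_{31}=4g,\qquad g=\{280(2+2\sqrt3)^2\}^{-1}.$$
The design has $W_{12}:W_{23}:W_{31}=4:4:3$. Thus $\sum_sW_{rs}\gamma_{rs}=0$ for each $r$, and $\omega^\circ=0$. The pooled proportions are equal, so $\omega=g/2$. Direct calculation gives $\vartheta_1=\vartheta_3=7/8$ and $\vartheta_2=1$. ∎

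**Lemma 15.** *Consider a client of size $n$ and an integer $D\ge n^2$. Let $X=(Z+U)/D$, where $Z$ is uniform on $\{0,\dots,D-1\}$ and independent of $(U,Y)$. Suppose each class density of $U$ is $f_0$, $f_+$ or $f_-$, and that $f_+$ and $f_-$ do not both occur on this client. Let $\sigma$ be the sequence of labels sorted by $X$. Its likelihood ratio $L$ against IID labels satisfies*
$$\mathbb E_0L^2\le1+Cn^5/D^4 ,$$
*where $\mathbb E_0$ is the expectation under IID labels.*

**Proof.** Let $\mathcal T=\{i:Z_{(i)}=Z_{(i+1)}\}$. This set divides the sorted sample into groups with equal $Z$. Given $\mathcal T$, the label sequences of different groups are independent.

Groups of size one have the null law. So do groups of size two, because all pairwise effects on this client vanish. Hence the conditional likelihood ratio $L_{\mathcal T}$ depends only on the labels in the set $S(\mathcal T)$ of positions belonging to groups of size at least three. Note that $|S(\mathcal T)|\le2|\mathcal T|$.

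Given all feature values, the labels are independent, and each label probability is at most three times its null value. Thus $\mathbb E_0(L_{\mathcal T}\mid\sigma_I)\le3^{|I|}$ for every set $I$ of positions.

Let $\mathcal T'$ be an independent copy of $\mathcal T$, and put $I=S(\mathcal T)\cap S(\mathcal T')$. Under the null, $L_{\mathcal T}$ and $L_{\mathcal T'}$ are independent given $\sigma_I$. Therefore $\mathbb E_0(L_{\mathcal T}L_{\mathcal T'})\le3^{|I|}$. Since $|I|\le|\mathcal T|+|\mathcal T'|$,
$$\mathbb E_0L^2-1\le\mathbb E(3^{|I|}-1)\le\sum_{i=1}^n\Big(\mathbb E\big[3^{|\mathcal T|};\ i\in S(\mathcal T)\big]\Big)^2 .$$

A given set $t$ produces $g=n-|t|$ groups, so
$$P(\mathcal T=t)\le\binom Dg\frac{n!}{D^n}\le(n/D)^{|t|}.$$
If $i\in S(\mathcal T)$, then $\mathcal T$ contains one of $\{i-2,i-1\}$, $\{i-1,i\}$ and $\{i,i+1\}$. Each expectation in the last sum is therefore at most
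$$3(3n/D)^2(1+3n/D)^n\le27e^3n^2/D^2 .$$
Squaring and summing over $i$ proves the lemma. ∎

The next lemma adapts the Ramsey reduction to order-based testers used by Diakonikolas et al. (2015) and Ferreira Pinto and Harms (2023). The infinite Ramsey theorem states that any finite coloring of the $t$-element subsets of an infinite set is constant on the $t$-element subsets of some infinite subset.

**Lemma 16.** *Fix a finite one-shot procedure, $\epsilon>0$, and finitely many laws under which the features are independent given $Y$, with densities on $[0,1)$. There are strictly increasing maps $\phi_1,\dots,\phi_p$ and a local-rank procedure with the following property. Under each law, its output is within $\epsilon$ in total variation of the output of the original procedure applied to the features $\phi_j(X_j)$.*

**Proof.** Use maps $\phi_j(x)=z_{j,\lfloor Mx\rfloor}+Mx-\lfloor Mx\rfloor$, where the integers $z_{j,i}$ increase lexicographically in $(j,i)$.

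Replace each density by its averages on the $M$ cells of length $1/M$. As $M\to\infty$, this changes the law of the sample by $o(1)$ in total variation. Under the modified law, the fractional parts are IID uniform and independent of the cells and labels. With probability $1-o(1)$, no two values of the same feature share a cell. Fix $M$ so that these errors, for both procedures together, total at most $\epsilon/2$.

In the absence of shared cells, let $\mathcal Z$ be the set of the $n_lp$ integer parts on client $l$. This set and the local ranks determine every integer part on that client. After averaging over fractional parts and private randomness, the message has a law $\mu_l(\mathcal Z;\text{ranks},\text{labels})$.

For each $n_lp$-element set $\mathcal Z\subset\mathbb N$, these laws form a finite array of probabilities. Color $\mathcal Z$ by a fine rounding of the array. Apply Ramsey's theorem successively for $l=1,\dots,m$. On the resulting infinite set, each $\mu_l(\mathcal Z;\cdot)$ is within $\epsilon/(2m)$ in total variation of a kernel $\mu_l(\cdot)$ that does not depend on $\mathcal Z$.

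Choose all $z_{j,i}$ in this set. The local-rank procedure draws messages from the kernels $\mu_l(\cdot)$ and applies the original server rule. ∎

**Proof of Theorem 8.** Under $P_0$, let all features be independent and uniform, independently of $Y$. Obtain $P_j$ by changing only the class densities of feature $j$, as specified below.

Let $E_j=\{j\in\hat{\mathcal A},\ |\hat{\mathcal A}|\le d\}$. Since $\sum_jP_0(E_j)\le d$, some $j$ has $P_0(E_j)\le d/p$. If $L_j$ is the likelihood ratio of the data used by the procedure, then
$$P_j(E_j)\le\{(d/p)\,\mathbb E_0L_j^2\}^{1/2}.\tag{10}$$
The maps in Lemma 16 preserve membership in $\mathcal P(w)$. Letting $\epsilon\to0$ there, it suffices to prove (b) and (c) for local-rank procedures on $P_1,\dots,P_p$. For such procedures, exchangeability shows that $L_j$ is the product over clients of the likelihood ratios of the labels sorted by $X_j$.

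(a) Give a smallest class the density $1+12w(u-1/2)$, and leave the others uniform. Then $\omega_j\ge w$. For the full data,
$$\mathbb E_0L_j^2=\prod_l(1+12\pi_r^lw^2)^{n_l}\le e^{12N_*w^2},$$
where $r$ is that class. Apply (10).

(b) Use the construction in Lemma 15 with $D=\lfloor q/(280w)\rfloor\ge n^2$. Assign $f_+$ to class $r$, $f_-$ to the classes in $\mathcal V$, and $f_0$ to the others.

By (9), $\gamma_{rs}=1/(280D)$ for $s\in\mathcal V$, and $\gamma_{rs}=0$ otherwise. Thus $\omega_j\ge q/(280D)\ge w$. No client has both $f_+$ and $f_-$. A client holding only classes in $\mathcal V$ has likelihood ratio 1. Lemma 15 therefore gives $\mathbb E_0L_j^2\le\exp(CN'n^4/D^4)$. Use $D\ge q/(560w)$ and (10).

(c) Take a component of the class graph with total proportion at most $1/2$. Make its classes uniform on $[0,1/2)$, and all other classes uniform on $[1/2,1)$. Then $\omega_j\ge1/4$ and $L_j=1$. Hence $P_j(E_j)=P_0(E_j)\le d/p$. ∎

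**Proof of Corollary 9.** (a) The upper bound is Theorem 6(a) with $\alpha=1/4$. For the lower bound, write $N=Rm_0n$ and take:

- $m_0$ clients of size $n$, uniform on classes $\{1,2\}$;
- $m_0$ clients of size $n$, uniform on classes $\{2,3\}$;
- one client of size $(R-2)m_0n$, uniform on classes $\{3,\dots,R\}$.

Then $N_*=N/(2R)$, and every nonzero $a_{lr}$ is at least $n/4$. Also $Q_{12}=1/2$, $Q_{23}=1/4$, and $Q_{st}\ge2/\{3(R-2)\}$ for $s,t\ge3$. Thus $(Q^3)_{rt}\ge1/\{12(R-2)\}$ for all $r$ and all $t\ge3$. Remark 3 gives $\tau=72$.

Apply Theorem 8(b) with $r=1$ and $\mathcal V=\{3,\dots,R\}$, so that $q\ge1/2$ and $N'=2N/R$. For $w>q/(280n^2)$, we have $w^2\le Cn^4w^4$, and Theorem 8(a) supplies the same bound. Consequently, for every $w\le1/6$,
$$\mathrm{Succ}(w,\sqrt p)\le p^{-1/4}\exp\{C(N/R)\min(w^2,n^4w^4)\}.$$
For $p\ge4$, success probability $3/4$ requires $(N/R)\min(w^2,n^4w^4)\ge c\log p$. This is the stated lower bound.

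(b) Constants here depend on the list and the fraction. We have $N_*\ge cN$, and every positive $W_{rs}$, including each $W_{rr}$, is at least $cN$.

If the graph is complete, apply Theorems 7 and 8(a).

If it is connected but not complete, all entries of $Q^R$ are bounded below. Hence $\tau=O(1)$, and (D2) holds with $k=cn$. Theorem 6 gives the upper bound. The lower bound follows as in (a), with $\mathcal V=\{s\}$ for a nonadjacent pair $r,s$.

If the graph is disconnected, Theorem 8(c) gives $w^*\ge1/4$. ∎
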